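# A Short Convergence Proof for the Trust Region Filter Method with a Sampling Region

Claude

*Autonomous unpublished manuscript*

*We give a short proof of the global convergence theorem for the trust region filter (TRF) method of Eason and Biegler: unless restoration fails, a subsequence of the iterates converges to a Karush-Kuhn-Tucker (KKT) point of the glass box/black box problem. The hypotheses are smoothness, bounded iterates, fully linear models of bounded curvature, the usual normal step and Cauchy decrease conditions, a sampling radius that vanishes with the criticality measure, and a constraint qualification at the limit. One argument shows that the method must stall, in the sense that the infeasibility and the objective decrease per unit radius become small together. Linear programming duality then turns stalling into stationarity. The proof needs neither separate analyses of finite and infinite filters nor continuity of the criticality measure.*

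*Keywords: nonlinear programming, trust region, filter method, reduced models, global convergence*

## Introduction

Many process models couple algebraic equations with a simulation that supplies no derivatives. The TRF method of Eason and Biegler [1] replaces the simulation by a local reduced model and judges the resulting steps with the filter of Fletcher and Leyffer [2]. Their later version [3] requires model accuracy only on a sampling region inside the trust region, an idea taken from Powell [4]. It also ties the radius update to the step length and no longer tests the trial point against the current iterate. The main theorem of [3] is that global convergence survives these changes.

The existing theory descends from the analysis of the SQP filter method by Fletcher, Gould, Leyffer, Toint, and Wächter [5]. That analysis first proves a chain of lemmas, each valid below its own radius threshold when the criticality measure is bounded away from zero. It then proves convergence twice, once for an infinite filter and once for a finite one. This scheme has been adapted to the TRF method [1, 3], to its Hessian-based and funnel variants [6, 7], and to multiobjective problems [8]. Shorter proofs exist for other filter methods [9, 10]. They rely on restarting each outer iteration from a radius bounded away from zero, or on a step efficiency condition that such a restart supplies. The TRF method has no such restart.

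Here we first prove a statement that mentions neither the criticality measure nor the sampling radius: at suitable iterations, the infeasibility and the objective decrease per unit radius are both arbitrarily small. Otherwise θ-type steps would stop, then restorations would stop, and then the objective would decrease without bound. A single inequality controls both of the last two stages. The theorem follows by dividing the Cauchy condition by the radius and taking a limit of dual solutions.

Several ingredients are borrowed. Lemmas 1 and 2 adapt estimates from [5], which is also the source of the idea of examining the iteration just before a restoration. Selecting a subsequence before discussing stationarity resembles the refining subsequences of Audet and Dennis [11]. Duality for the criticality problem appears in [8], and the normalization of approximate multipliers is standard [12]. All steps are proved below; beyond elementary analysis, only linear programming duality is quoted.

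The formal statement in [3] is in a supplement that was not available to us. We take the algorithm from the main text of [3], and the hypotheses and conclusion from the accounts in [6, 7] and from [5]. Two hypotheses admit weaker readings, and we show by example that those readings would make the theorem false.

The next section recalls the method. The convergence proof follows, and a final discussion covers the original algorithm of [1] and the two examples.

## Background

With $x=(w,y,z)$, the problem is

$$\min_x f(x)\quad\text{s.t.}\quad h(x)=0,\quad g(x)\le 0,\quad y=d(w),\tag{1}$$

where $d$ is the black box. Every iterate $x_k$ satisfies $h(x_k)=0$ and $g(x_k)\le0$. Infeasibility is measured by $\theta(x)=\|y-d(w)\|_1$, and we write $\theta_k=\theta(x_k)$ and $f_k=f(x_k)$. An unsubscripted norm is any fixed $\ell_p$ norm, and $B(x,\Delta)$ is the corresponding closed ball.

### Algorithmic concepts

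**Trust Region Subproblem.** Iteration $k$ has a trust region radius $\Delta_k>0$, a sampling radius $\sigma_k\in[0,\Delta_k]$, and a reduced model $r_k$. The model is $\kappa$-fully linear [13] on the sampling region: for constants $\kappa_f,\kappa_g$ independent of $k$,

$$\|r_k(w)-d(w)\|\le\kappa_f\sigma_k^2,\qquad\|\nabla r_k(w)-\nabla d(w)\|\le\kappa_g\sigma_k\qquad\text{on }B(w_k,\sigma_k).\tag{2}$$

The trial point $\bar x_k=x_k+s_k$ is a feasible, possibly inexact, solution of

$$\min_x f(x)\quad\text{s.t.}\quad h(x)=0,\quad g(x)\le0,\quad y=r_k(w),\quad\|x-x_k\|\le\Delta_k.\tag{3}$$

**Compatibility Check.** Fix $\kappa_\Delta,\mu\in(0,1)$ and $\kappa_\mu>0$. Iteration $k$ is *compatible* if (3) has a feasible point $\hat x$ with

$$\|\hat x-x_k\|\le\kappa_\Delta\Delta_k\min\{1,\kappa_\mu\Delta_k^\mu\}.\tag{4}$$

**Criticality Measure.** Collect the true and modeled equality constraints in $c(x)=(h(x),\,y-d(w))$ and $c_k(x)=(h(x),\,y-r_k(w))$. Define

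$$\chi_k=\max\left\{-\nabla f(x_k)^Tv:\ \nabla c_k(x_k)^Tv=0,\ \ g(x_k)+\nabla g(x_k)^Tv\le0,\ \ \|v\|_\infty\le1\right\}.\tag{5}$$

Since $v=0$ is feasible, $\chi_k\ge0$.

**Filter.** The algorithm records a set $\mathcal Z$ of iterations, and the filter is $\mathcal F_k=\{(\theta_j,f_j):j\in\mathcal Z,\ j<k\}$. Fix $\gamma_\theta,\gamma_f\in(0,1)$. A point $x$ is *acceptable* to $\mathcal F_k$ if, for every entry,

$$\theta(x)\le(1-\gamma_\theta)\theta_j\quad\text{or}\quad f(x)\le f_j-\gamma_f\theta_j.\tag{6}$$

Let $a_k=f_k-f(\bar x_k)$ be the decrease offered by the trial point. For fixed $\kappa_\theta,\theta_{\min}>0$ and $\gamma_s>1/(1+\mu)$, the *switching condition* is

$$a_k\ge\kappa_\theta\theta_k^{\gamma_s}\quad\text{and}\quad\theta_k\le\theta_{\min}.\tag{7}$$

### The TRF algorithm

Fix $\gamma_c\in(0,1)$ and start with an empty filter. Each iteration is of exactly one of the following kinds. The last three apply to compatible iterations.

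1. *Restoration.* If $k$ is incompatible, put $k$ in $\mathcal Z$. Find $x_{k+1}$, $\Delta_{k+1}$, $\sigma_{k+1}$, and $r_{k+1}$ such that $x_{k+1}$ is acceptable to $\mathcal F_{k+1}$ and iteration $k+1$ is compatible. Stop if this fails.
2. *Rejected step.* If $\bar x_k$ is not acceptable to $\mathcal F_k$, set $x_{k+1}=x_k$ and choose $\Delta_{k+1}\in[\gamma_c\|s_k\|,\gamma_c\Delta_k]$.
3. *f-type step.* If $\bar x_k$ is acceptable and (7) holds, set $x_{k+1}=\bar x_k$ and choose any $\Delta_{k+1}\ge\Delta_k$.
4. *θ-type step.* If $\bar x_k$ is acceptable and (7) fails, put $k$ in $\mathcal Z$, set $x_{k+1}=\bar x_k$, and choose any $\Delta_{k+1}>0$.

These rules include Algorithm 2 of [3] in its asymptotic form, in which the stopping tests are off, $\Delta_{\min}=0$, and compatibility is checked exactly. Its update of $\sigma_k$ enters only through assumption A6 below.

## Convergence Analysis

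### Assumptions and main result

- **A1.** The functions $f,g,h,d$ are twice continuously differentiable.
- **A2.** The sequence $\{x_k\}$ is bounded.
- **A3.** Each $r_k$ satisfies (2) and is twice continuously differentiable, with second derivatives bounded on $B(w_k,\Delta_k)$ uniformly in $k$.
- **A4** (normal step). There are $\delta,\kappa_n>0$ such that, whenever $\theta_k\le\delta$, some point $x_k^c$ satisfies $c_k(x_k^c)=0$, $g(x_k^c)\le0$, and $\|x_k^c-x_k\|\le\kappa_n\theta_k$.
- **A5** (Cauchy decrease). There is $\kappa_c>0$ such that, whenever $\theta_k\le\delta$ and $k$ is compatible,
$$f(x_k^c)-f(\bar x_k)\ge\kappa_c\chi_k\min\{\chi_k,\Delta_k\}.$$
- **A6** (sampling). Along any sequence of compatible iterations on which $\chi_k\to0$, also $\sigma_k\to0$.

A4 and A5 are the step conditions of [5], restated for the TRF method in [6]. The version of A5 with $\min\{\chi_k/\beta_k,\Delta_k\}$ and bounded $\beta_k\ge1$ implies ours.

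A condition like A6 is assumed in [7]. The criticality phase of [3], with its parameter $\xi>0$, enforces A6 provided restoration does not enlarge the sampling radius. In that case $\sigma_{k+1}\le\min\{\sigma_k,\chi_k/\xi\}$ for all $k$, so $\sigma_k$ decreases to zero whenever $\liminf\chi_k=0$. A6 also holds, whatever restoration does, if the model is rebuilt until $\sigma_k\le\chi_k/\xi$.

The Mangasarian-Fromovitz constraint qualification (MFCQ) holds at a feasible point $x$ if $\nabla c(x)$ has full column rank and some $u$ satisfies $\nabla c(x)^Tu=0$ and $\nabla g_i(x)^Tu<0$ for every active $i$.

**Theorem 1.** *Assume A1–A6, and suppose that restoration never fails. Then there is a subsequence along which*

$$\theta_k\to0,\qquad\chi_k\to0,\qquad\sigma_k\to0,\qquad x_k\to x^*.$$

*The point $x^*$ is feasible for (1). If MFCQ holds at $x^*$, it is a KKT point of (1).*

In particular, any positive tolerances on $\theta_k$, $\chi_k$, and $\sigma_k$ are met together after finitely many iterations. The trust region radius need not tend to zero.

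### Basic estimates

The hypotheses of the theorem are in force from here on. Since radii and trial points are not assumed bounded, put

$$D_k=\min\{\Delta_k,1\},\qquad\bar\theta_k=\min\{\theta(\bar x_k),1\}.$$

Let $L\ge1$ be a Lipschitz constant for $f$ and $\theta$ on a ball containing every $B(x_k,1)$. Reduce $\delta$ so that $\kappa_n\delta\le1$. A4 then gives $f(x_k^c)\le f_k+L\kappa_n\theta_k$. Combining this with A5 and $\min\{\chi_k,\Delta_k\}\ge D_k\min\{\chi_k,1\}$, we obtain

$$\kappa_c\chi_k\min\{\chi_k,1\}\le\frac{a_k+L\kappa_n\theta_k}{D_k}\qquad\text{if $k$ is compatible and }\theta_k\le\delta.\tag{8}$$

**Lemma 1.** *There is a constant $C>0$ such that*

$$\bar\theta_k\le CD_k^2\qquad\text{if $k$ is compatible,}\tag{9}$$

$$\theta_k\le CD_k^{1+\mu}\qquad\text{if $k$ is compatible,}\tag{10}$$

$$D_k^{1+\mu}\le C\theta_k\qquad\text{if $k$ is incompatible.}\tag{11}$$

*Proof.* The left sides of (9) and (10) are bounded, so for these we may assume $\Delta_k\le1$. Expand $r_k-d$ about $w_k$. By A1–A3 and $\sigma_k\le\Delta_k$, there is $C_0$ independent of $k$ such that $\theta\le C_0\Delta_k^2$ at every feasible point of (3). Applied to $\bar x_k$, this gives (9). Applied to the point $\hat x$ in (4), it gives $\theta_k\le C_0\Delta_k^2+L\kappa_\mu\Delta_k^{1+\mu}$, and hence (10).

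If $\theta_k>\delta$, then (11) holds with $C\ge1/\delta$. Otherwise $x_k^c$ exists, and by incompatibility it violates (4). Thus $\kappa_n\theta_k>\kappa_\Delta\min\{1,\kappa_\mu\}D_k^{1+\mu}$. ∎

**Lemma 2.** *Every $k\in\mathcal Z$ has $\theta_k>0$. For each $\epsilon>0$, only finitely many $k\in\mathcal Z$ have $\theta_k\ge\epsilon$.*

*Proof.* If $\theta_k=0$, then $k$ is compatible by (11) and $a_k\ge0$ by (8). So (7) holds and $k\notin\mathcal Z$.

If the second claim fails, choose $k_1<k_2<\cdots$ in $\mathcal Z$ with $(\theta_{k_i},f_{k_i})\to(\theta^*,f^*)$ and $\theta^*>0$. The point $x_{k_{i+2}}$ was accepted at iteration $k_{i+1}$ or later, so it satisfies (6) with $j=k_i$. In the limit, $\theta^*\le(1-\gamma_\theta)\theta^*$ or $f^*\le f^*-\gamma_f\theta^*$. Both are false. ∎

### The method must stall

**Lemma 3.** *For each $\epsilon\in(0,1)$, infinitely many compatible iterations satisfy $\theta_k\le\epsilon$ and $a_k\le\epsilon D_k$.*

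*Proof.* Suppose instead that, for all large compatible $k$,

$$\theta_k\le\epsilon\quad\Longrightarrow\quad a_k>\epsilon D_k.\tag{12}$$

*Step 1: θ-type steps stop.* Along an infinite sequence of such steps, Lemma 2 gives $0<\theta_k\to0$. Eventually $\theta_k\le\min\{\epsilon,\theta_{\min}\}$. The failure of (7), together with (12) and (10), then gives

$$\kappa_\theta\theta_k^{\gamma_s}>a_k>\epsilon D_k\ge\epsilon(\theta_k/C)^{1/(1+\mu)}.$$

This is impossible as $\theta_k\to0$, because $\gamma_s>1/(1+\mu)$.

*Step 2: there is $C'$ such that*

$$\bar\theta_k\le C'D_{k+1}^2\qquad\text{for all large compatible }k.\tag{13}$$

By (9), it suffices to bound $D_{k+1}/D_k$ away from zero. By Step 1 there are three possibilities.

- The step is $f$-type. Then $D_{k+1}\ge D_k$.
- The step is rejected and $\theta_k\le\epsilon$. Either $\|s_k\|>1$, or $L\|s_k\|\ge a_k>\epsilon D_k$. In both cases $D_{k+1}\ge(\gamma_c\epsilon/L)D_k$.
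- The step is rejected and $\theta_k>\epsilon$. Then $\theta_{k+1}>\epsilon$, so $k+1$ is compatible by Lemma 2. Now (10) gives $D_{k+1}\ge\epsilon/C\ge(\epsilon/C)D_k$.

*Step 3: restorations stop.* Suppose there are infinitely many, and fix one that comes after all θ-type steps. Every later $x_k$ is acceptable to $\mathcal F_k$, since restoration establishes this property and $f$-type and rejected steps preserve it.

Let $k+1$ be incompatible with $k$ large, so that $\theta_{k+1}\le\epsilon<1$ by Lemma 2. Restorations are never consecutive, so step $k$ is $f$-type or rejected. We claim that $\theta_{k+1}\le\theta(\bar x_k)$.

For an $f$-type step this is an equality. For a rejected step, $\theta_k=\theta_{k+1}\le\epsilon$, so $f(\bar x_k)<f_k$ by (12). As $x_k$ is acceptable and $\bar x_k$ is not, we must have $\theta(\bar x_k)>\theta_k$, which proves the claim.

Hence $\theta_{k+1}\le\bar\theta_k$, and (11) and (13) give

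$$D_{k+1}^{1+\mu}\le C\theta_{k+1}\le CC'D_{k+1}^2.$$

By Lemma 2, the first inequality forces $D_{k+1}\to0$ along these iterations. The outer inequality is then impossible, because $\mu<1$.

*Step 4: $f_k\to-\infty$.* The set $\mathcal Z$ is now finite. By Lemma 2, there is $\tau\in(0,1)$ with $\tau\le(1-\gamma_\theta)\theta_j$ for all $j\in\mathcal Z$. A rejected step has $\bar\theta_k>\tau$, so for large $k$ it leaves $D_{k+1}^2\ge\tau/C'$ by (13). Since $f$-type steps do not reduce the radius, $D_k\ge D$ for some $D>0$ and all $k$.

An unending run of rejections would drive the radius to zero, so there are infinitely many $f$-type steps. For large $k$, each lowers $f$ by at least

$$\min\{\epsilon D,\ \kappa_\theta\epsilon^{\gamma_s}\},$$

by (12) if $\theta_k\le\epsilon$ and by (7) otherwise. Rejections leave $f$ unchanged. Thus $f_k\to-\infty$, contrary to A1 and A2. ∎

### Proof of Theorem 1

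By Lemma 3 and A2, there is a sequence of compatible iterations along which

$$\theta_k\to0,\qquad\limsup a_k/D_k\le0,\qquad x_k\to x^*.$$

All limits below are taken along it. The point $x^*$ is feasible by continuity. From (10), $(\theta_k/D_k)^{1+\mu}\le C\theta_k^\mu\to0$, so (8) gives $\chi_k\to0$. A6 then gives $\sigma_k\to0$, and (2) gives $\nabla c_k(x_k)\to\nabla c(x^*)$.

The linear program (5) is feasible and bounded. Dualize all of its constraints except $\|v\|_\infty\le1$. Strong duality provides $\lambda_k$ and $\nu_k\ge0$ with

$$\chi_k=\big\|\nabla f(x_k)+\nabla c_k(x_k)\lambda_k+\nabla g(x_k)\nu_k\big\|_1+\big(-\nu_k^Tg(x_k)\big).$$

Both terms are nonnegative, so both tend to zero. Divide them by $\|(1,\lambda_k,\nu_k)\|\ge1$, and pass to a further subsequence on which the normalized vector converges. Its limit $(\alpha,\lambda,\nu)$ is nonzero and satisfies

$$\alpha\nabla f(x^*)+\nabla c(x^*)\lambda+\nabla g(x^*)\nu=0,\qquad\nu^Tg(x^*)=0,\qquad\alpha\ge0,\quad\nu\ge0.\tag{14}$$

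Suppose that MFCQ holds and $\alpha=0$. Only active constraints can have $\nu_i>0$, so multiplying the first equation by $u^T$ gives $\nu=0$. Full column rank then gives $\lambda=0$, a contradiction. Therefore $\alpha>0$, and dividing (14) by $\alpha$ yields the KKT conditions. ∎

## Discussion

Nothing in this section is needed for Theorem 1.

### The original TRF algorithm

Algorithm 1 of [3], which comes from [1], uses $\sigma_k=\Delta_k$ and $\theta_{\min}=\infty$. It has two further rules, and under A1–A5 neither affects the conclusion.

First, a compatible iteration with $\chi_k<\xi\Delta_k$ only shrinks the radius by a fixed factor. If $\Delta_k\to0$ along a sequence of such iterations, then $\chi_k,\sigma_k\to0$, and $\theta_k\to0$ by (10). The duality argument then applies directly. Otherwise, each such iteration leaves $D_{k+1}$ above a fixed positive constant. In that case, read Lemma 3 and A6 as referring to the iterations that compute a trial point. A6 holds for these because $\sigma_k\le\chi_k/\xi$.

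Second, the trial point must also satisfy (6) with $j=k$. By (10) and (12), there is $\epsilon'>0$ such that, for large $k$, $\theta_k\le\epsilon'$ implies $a_k\ge\gamma_f\theta_k$. A trial point failing the extra test therefore has $\theta(\bar x_k)>(1-\gamma_\theta)\epsilon'$. By (13), this too leaves $D_{k+1}$ above a fixed positive constant.

Steps 1 and 2 of Lemma 3 are unchanged. The two new kinds of iteration cannot precede a late restoration in Step 3, where $D_{k+1}\to0$. In Step 4 they act as rejections that respect a positive lower bound on the radius.

### Two hypotheses that cannot be dropped

Both examples use $d(w)=w$, the maximum norm, exact subproblem solutions, and a sufficiently small $t>0$. Each problem satisfies MFCQ at every feasible point and has no KKT point. Yet the iterates stay bounded and restoration always succeeds.

**A4 at incompatible iterations.** In [6] the normal step bound is quoted only for compatible iterations. To see that this is not enough, minimize $z$ subject to $y=0$ and $y=d(w)$, with $\xi=1$ and $\Delta_k=\sigma_k=1$ throughout.

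At $(t,0,0)$, the model $r(w)=2w-t$ gives an $f$-type step to $(t/2,0,-1)$. There the model $r\equiv t/2$ makes (3) infeasible. Restoration returns $(t',0,0)$ with $t'=(1-\gamma_\theta)t/2$, and the cycle repeats. Here $\chi_k=1$ for all $k$, and every assumption holds except A4 at the incompatible iterations.

**A6.** Minimize $y$ subject to $y=d(w)$. At $(w,y)=(0,-t)$, take $\Delta=\sigma=1$ and $r(w)=w^2+4tw$. Then $\chi=4t$, and a θ-type step leads to $(-2t,-4t^2)$. A5 holds with $x^c=(0,0)$ and $\kappa_c=1/4$.

The infeasibility has grown to $2t-4t^2$, so the update rule of [3] sets the radius to $2\gamma_ct$. With the exact model $r=d$, the next iteration is incompatible. Restoration returns $(0,-t')$ with $t'=(1-\gamma_\theta)t/2$ and resets $\Delta=\sigma=1$. A1–A5 hold, but the iterates converge to the non-KKT point $(0,0)$.

## Conclusions

Under A1–A6, with successful restorations and MFCQ at the limit, subsequential convergence of the TRF method to a KKT point reduces to one fact: the method must stall. The proof also shows what each parameter restriction does. In the absence of stalling, $\gamma_s>1/(1+\mu)$ ends the θ-type steps and $\mu<1$ ends the restorations. Once the method stalls, $\mu>0$ makes the infeasibility negligible relative to the radius, which forces $\chi_k\to0$. Shrinking the sampling radius is needed only at the end, to replace model gradients by true ones.

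## Literature Cited

1. Eason JP, Biegler LT. A trust region filter method for glass box/black box optimization. *AIChE J.* 2016;62(9):3124-3136.
2. Fletcher R, Leyffer S. Nonlinear programming without a penalty function. *Math Program.* 2002;91(2):239-269.
3. Eason JP, Biegler LT. Advanced trust region optimization strategies for glass box/black box models. *AIChE J.* 2018;64:3934-3943.
4. Powell MJD. UOBYQA: unconstrained optimization by quadratic approximation. *Math Program.* 2002;92(3):555-582.
5. Fletcher R, Gould NIM, Leyffer S, Toint PL, Wächter A. Global convergence of a trust-region SQP-filter algorithm for general nonlinear programming. *SIAM J Optim.* 2002;13(3):635-659.
6. Hameed G, Chen T, del Rio Chanona A, Biegler LT, Short M. Trust-region filter algorithms utilizing Hessian information for gray-box optimization. arXiv:2509.01651; 2025.
7. Hameed G, Chen T, del Rio Chanona A, Biegler LT, Short M. A trust-region funnel algorithm for gray-box optimization. arXiv:2511.18998; 2025.
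8. Berkemeier M, Peitz S. Multi-objective trust-region filter method for nonlinear constraints using inexact gradients. *Open J Math Optim.* 2025;6:article 11.
9. Fletcher R, Leyffer S, Toint PL. On the global convergence of a filter-SQP algorithm. *SIAM J Optim.* 2002;13(1):44-59.
10. Gonzaga CC, Karas E, Vanti M. A globally convergent filter method for nonlinear programming. *SIAM J Optim.* 2003;14(3):646-669.
11. Audet C, Dennis JE. Analysis of generalized pattern searches. *SIAM J Optim.* 2003;13(3):889-903.
12. Andreani R, Haeser G, Martínez JM. On sequential optimality conditions for smooth constrained optimization. *Optimization.* 2011;60(5):627-641.
13. Conn AR, Scheinberg K, Vicente LN. *Introduction to Derivative-Free Optimization.* Philadelphia, PA: SIAM; 2009.
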